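\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{On the Privacy Cost of Exact Posterior Sampling between Data Owners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much differential privacy mutually distrustful data owners must give up to draw one sample from their joint posterior, using any interactive protocol but no trusted party or computational assumption. Suppose that the parameter takes $K$ values and the log-likelihood of each of the $n$ records varies by at most $\gamma \leq 1$. A trusted curator can then sample exactly with $\epsilon = 2\gamma$. We give a model in which two owners, with at least $2/\gamma$ records each, need $\epsilon \geq \gamma ( c \min \{ K, \log \frac{1}{\beta + n\delta} \} - C )$ to reach total variation bias $\beta$. For a fixed number of owners, $\delta \leq n^{-2}$, and data sets on which the owners' log-likelihoods have bounded oscillation, this order is optimal. The penalty algorithm attains it when $\beta = \delta \geq e^{-K}$. Two further cases are studied. (i) For two owners and arbitrary parameter spaces, exact sampling with pure privacy is always possible if each owner's likelihood varies by at most a fixed factor below $3 + 2\sqrt{2}$. Above that factor it can be impossible, even with Gaussian privacy. (ii) In Bayesian logistic regression in dimension $d \geq \log n$, with at least a constant number of records per owner, exact sampling needs a Gaussian privacy parameter $\Omega(\sqrt{d})$, whereas a constant suffices for a curator.
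\end{abstract}

\section{Introduction} \label{sec: intro}

Institutions that hold separate parts of a data set often want the inference that the pooled data would give, although none of them may expose its records to the others. Whatever they exchange during the computation must then be private, in addition to the final answer.

We measure this by differential privacy \citep{DMNS}. Two data sets are neighbours if they differ in one record.
\begin{defn}
\emph{\textbf{Differential privacy:}} A randomised algorithm $\mathcal{A}$ is $(\epsilon, \delta)$-differentially private, or $(\epsilon, \delta)$-DP, if
\[
P(\mathcal{A}(D) \in E) \leq e^{\epsilon} P(\mathcal{A}(D') \in E) + \delta
\]
for all neighbours $D, D'$ and all events $E$. The case $\delta = 0$ is called pure privacy.
\end{defn}
We also use Gaussian privacy \citep{DRS}. An algorithm is $\mu$-GDP if neighbours are at least as hard to distinguish from its output as $\mathcal{N}(0,1)$ is from $\mathcal{N}(\mu,1)$. Adding $\mathcal{N}(0, \sigma^{2} I)$ noise to a function with $\ell_{2}$ sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP, and the values of $\mu^{2}$ add under adaptive composition. For every $\delta \in (0,1)$, a $\mu$-GDP algorithm is $(\epsilon,\delta)$-DP with
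\begin{equation} \label{eq: gdp}
\epsilon = \mu^{2}/2 + \mu \sqrt{2 \log (1/\delta)}.
\end{equation}

\subsection{Relevance of exact sampling}

When a trusted curator holds all the data, one exact draw from the posterior is often private by itself. It has pure privacy for bounded log-likelihoods \citep{MT, WFS}. It has Gaussian privacy, independent of the dimension, for strongly log-concave posteriors with Lipschitz log-likelihoods \citep{GLL}. Exact implementations for a curator are studied by \citet{SRS} and \citet{AR}.

\citet{Y16} observed that the penalty algorithm of \citet{CD} needs no curator. Each owner publishes its share of the log-acceptance ratio with Gaussian noise, and the resulting Markov chain still leaves the posterior invariant. This exactness is a principal argument for the method and for its successors \citep{YE, RKH}. However, a privacy budget pays for finitely many iterations. A bias therefore remains, and reducing it costs more privacy. It is natural to ask whether a better protocol could remove the bias at a cost comparable to the curator's.

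\subsection{Contribution}

We show that in general no protocol can. Write $\beta$ for the bias in total variation.
\begin{itemize}
\item For $K$ parameter values and records whose log-likelihood varies by at most $\gamma$, the worst-case optimal $\epsilon$ has order $\gamma \min \{ K, \log \frac{1}{\beta+\delta} \}$, once this minimum exceeds a constant (Theorem \ref{thm: main}). Here the number of owners is fixed, two groups of them hold at least $2/\gamma$ records each, and $\delta \leq n^{-2}$. Accuracy is required on data sets where the owners' log-likelihoods have bounded oscillation. In this setting the penalty algorithm is optimal among all protocols when $\beta = \delta \geq e^{-K}$.
\item For two owners and arbitrary parameter spaces there is a sharp threshold (Theorem \ref{thm: threshold}). Suppose that each owner's likelihood varies by a factor of at most $r$. If $r < 3 + 2\sqrt{2}$, an exact protocol with pure privacy always exists. If $r > 3 + 2\sqrt{2}$, there is a model in which no exact protocol has pure or Gaussian privacy with any finite parameter.
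\item Smoothness and log-concavity do not remove the obstacle. For logistic regression with a Gaussian prior, the same lower bound holds with the dimension in place of $K$, provided each owner has enough records (Theorem \ref{thm: logistic}).
\end{itemize}

The closest earlier work is that of \citet{MMPRTV}. They used the factorisation of transcript probabilities to connect two-party privacy with communication complexity, and they proved gaps between two parties and a curator. Their gaps, like those for locally private selection \citep{U18}, concern tasks that are already hard at constant error. Our hard instances are easy at every constant error: on those of Theorem \ref{thm: main}, an independence sampler mixes in a constant number of steps. \citet{AR} showed that the running time of a rejection sampler generally violates pure privacy, and that a curator can repair this. Theorem \ref{thm: threshold} shows that two owners cannot always do so, by any method. \citet{KMRSSU} proved a conflict between privacy and unbiased mean estimation, which arises even with a curator. Logarithmic dependence on the accuracy is also studied for samplers with noisy oracles \citep{CCDR}, whereas our lower bounds allow the owners to send arbitrary messages.

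Several tools are borrowed. The approximate trace norm, and its use together with symmetrisation, come from communication complexity \citep{R03, LS}. The positive half of Theorem \ref{thm: threshold} uses the rounding of \citet{K79}; see \citet{RT} for its relation to exact simulation with bounded communication. The role of analyticity in exact simulation is familiar from Bernoulli factories \citep{NP}. Our main new observation is that division by the normalising constant can make the trace norm of a posterior probability exponentially large, even when the posterior is within a constant factor of the prior.

\subsection{Outline}
Section \ref{sec: protocols} defines protocols and analyses three of them. Section \ref{sec: privacy} proves the lower bound, the threshold and the result on logistic regression. Section \ref{sec: conclusion} lists what remains open.

\section{Sampling protocols} \label{sec: protocols}

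Let $\eta$ be a prior on a standard Borel space $\Theta$. The data set $D = y_{1:n}$ is divided among $N \geq 2$ owners. Let $a_{j}(\theta)$ be the product of $p(y | \theta)$ over the records $y$ of owner $j$. The target is
\[
\pi_{D}(d\theta) \propto \eta(d\theta) \prod_{j=1}^{N} a_{j}(\theta).
\]

A \emph{protocol} generates a \emph{transcript}, which is an almost surely finite sequence of public messages with values in standard Borel spaces. The earlier messages determine whether the protocol stops and, if not, who speaks next. Each message is drawn from a distribution that depends on the earlier messages and on the data of at most one owner. This includes public randomness. The output is a function of the transcript.

A protocol is $(\epsilon,\delta)$-DP, or $\mu$-GDP, if its transcript is. Its \emph{bias} on $D$ is the total variation distance between the law of the output and $\pi_{D}$. It is \emph{exact} if the bias is zero on every $D$.

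Private memory would add nothing to this definition, since an owner can redraw its memory from the conditional law given its data and the transcript. Private channels would add nothing when each owner must be protected against all the others together, since the others then see every message. Computation is unrestricted, for the adversary as well as for the owners.

Write $\osc f = \sup f - \inf f$. Until Section \ref{sec: logistic} we make the usual boundedness assumption.
\begin{asmp} \label{asmp: bounded}
For every record $y$, the likelihood is positive and $\osc \log p(y | \cdot) \leq \gamma$.
\end{asmp}
Replacing a record then adds a function of oscillation at most $2\gamma$ to the log-posterior, so a curator's exact draw is $(2\gamma, 0)$-DP. We call a data set \emph{$B$-flat} if $\sum_{j} \osc \log a_{j} \leq B$. If $n\gamma \leq B$, every data set is $B$-flat. Privacy is always required for all data sets.

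\subsection{Three protocols and their properties}

The first protocol is the data sharing algorithm of \citet{Y16}, with unit noise variance and proposals from the prior. Given the current state $\theta$ and a public proposal $\theta' \sim \eta$, owner $j$ publishes $\hat{d}_{j} \sim \mathcal{N}(\log a_{j}(\theta') - \log a_{j}(\theta), 1)$. The proposal is accepted with probability $\min \{ 1, \exp( \sum_{j} \hat{d}_{j} - N/2) \}$.

\begin{prop} \label{prop: penalty}
Under Assumption \ref{asmp: bounded}, $T$ iterations of the penalty algorithm are $2\gamma\sqrt{T}$-GDP. On $B$-flat data the last state has bias at most $(1 - \kappa_{N} e^{-B})^{T}$, where $\kappa_{N} = P(\mathcal{N}(0,N) \geq N/2)$.
\end{prop}
\begin{proof}
A record affects one published value per iteration, with sensitivity $2\gamma$. The chain leaves $\pi_{D}$ invariant \citep{CD}. On $B$-flat data every proposal is accepted with probability at least $\kappa_{N} e^{-B}$. The transition kernel therefore dominates $\kappa_{N} e^{-B} \eta$, and Doeblin's bound applies.
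\end{proof}

The second protocol is rejection sampling. In each round $\theta \sim \eta$ is drawn publicly, and owner $j$ publishes a bit that equals one with probability $q_{j} = a_{j}(\theta)/(2 \sup a_{j})$. The output is the first $\theta$ for which all bits equal one. If there is none after $T$ rounds, the output is a fresh draw from $\eta$.

\begin{prop} \label{prop: rejection}
Let $f_{T} = (1 - 2^{-N} e^{-B})^{T}$. Under Assumption \ref{asmp: bounded}, this protocol is $(2\gamma T, 0)$-DP and has bias at most $f_{T}$ on $B$-flat data. If $f_{T} \leq \delta e^{-B}$ with $\delta < 1$, it can be modified to be $(2\gamma T, \delta)$-DP with zero bias on $B$-flat data.
\end{prop}
\begin{proof}
Replacing a record changes $\log q_{j}$ by at most $2\gamma$. Since $q_{j} \leq 1/2$, it changes $\log(1 - q_{j})$ by no more. This proves privacy. On $B$-flat data the output law is $Q = (1-f) \pi_{D} + f \eta$ for some $f \leq f_{T}$, which bounds the bias.

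For the last claim, $\eta \leq e^{B} \pi_{D}$ gives $Q \leq (1+\delta) \pi_{D}$, so $\{ \pi_{D} - (1-\delta) Q \}/\delta$ is a probability measure. A public coin selects the original protocol with probability $1 - \delta$. Otherwise the owners publish their data and draw from this measure, or from $\pi_{D}$ if the data are not $B$-flat.
\end{proof}
When $n\gamma \leq B$, no such disclosure is needed. The rejection protocol without a limit on the rounds is then exact, and it is $(2\gamma T, f_{T})$-DP for every $T$ simultaneously.

The third protocol is both exact and purely private, at a cost proportional to the size of $\Theta$. Its construction is given in the Appendix.
\begin{prop} \label{prop: finite}
Under Assumption \ref{asmp: bounded}, if $|\Theta| = K < \infty$, there is an exact $((4N-2) K \gamma, 0)$-DP protocol in which each owner speaks once.
\end{prop}

\section{Differential privacy of arbitrary protocols} \label{sec: privacy}

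These protocols raise two questions.
\begin{itemize}
\item Must $\epsilon$ grow like $\log(1/\beta)$, as the number of iterations does?
\item Must an exact protocol pay for the size of the parameter space, even on flat data?
\end{itemize}
We first derive a constraint that holds for every private protocol. We then state the main result, comment on it, and prove it.

\subsection{Viewing a protocol as a matrix}

Divide the owners into two groups. Let $X$ be a finite set with a strictly positive probability distribution $w$. Consider data sets $D(x,x')$, for $x, x' \in X$, in which $m$ records of the first group depend on $x$, $m$ records of the second group depend on $x'$, and all other records are fixed.

For a matrix $F$ on $X \times X$, let $\| F \|_{*}$ be the trace norm of the operator $g \mapsto \sum_{x'} F(\cdot, x') g(x') w(x')$ on $L^{2}(w)$. If the operator of a real matrix $U$ has norm at most one, then
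\begin{equation} \label{eq: duality}
\Big| \sum_{x,x'} w(x) w(x') U(x,x') F(x,x') \Big| \leq \| F \|_{*}.
\end{equation}

\begin{lem} \label{lem: trace}
Let $f, f' : X \times \Theta \to [0,1]$ be measurable, and put
\[
F(x,x') = \int f(x,\theta) f'(x',\theta) \, \pi_{D(x,x')}(d\theta).
\]
If some $(\epsilon,\delta)$-DP protocol has bias at most $\beta$ on every $D(x,x')$, there is a matrix $F^{\circ}$ with
\[
\| F^{\circ} \|_{*} \leq e^{m\epsilon}, \qquad \max_{x,x'} | F(x,x') - F^{\circ}(x,x') | \leq e^{m\epsilon} (\beta + n\delta).
\]
\end{lem}
\begin{proof}
Let $P_{x,x'}$ be the law of the transcript $\tau$, let $\theta(\tau)$ be the output, and put $R = e^{m\epsilon}$. The kernel of each message depends on at most one of $x$ and $x'$, and is dominated by its average over that input. Let $\nu$ be the measure on finite transcripts generated by the averaged kernels. Collecting the densities of each group's messages gives
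\[
P_{x,x'}(d\tau) = h_{1}(x,\tau) \, h_{2}(x',\tau) \, \nu(d\tau), \qquad h_{1}, h_{2} \geq 0.
\]
Put $\bar{h}_{i}(\tau) = \sum_{x} w(x) h_{i}(x,\tau)$ and $h_{i}^{\circ} = \min \{ h_{i}, R \bar{h}_{i} \}$, and define
\[
F^{\circ}(x,x') = \int f(x,\theta(\tau)) h_{1}^{\circ}(x,\tau) \; f'(x',\theta(\tau)) h_{2}^{\circ}(x',\tau) \, \nu(d\tau).
\]
The integrand is a matrix of rank one for each $\tau$, and $\| h_{i}^{\circ}(\cdot,\tau) \|_{L^{2}(w)}^{2} \leq R \, \bar{h}_{i}(\tau)^{2}$. Hence
\[
\| F^{\circ} \|_{*} \leq R \int \bar{h}_{1} \bar{h}_{2} \, d\nu = R,
\]
because $\bar{h}_{1} \bar{h}_{2} \nu$ is an average of the probability measures $P_{x,x'}$.

Applying the definition of privacy $m$ times gives $P_{x,x'}(E) \leq R P_{u,x'}(E) + mR\delta$ for all $u \in X$ and all events $E$. By convexity of the positive part, with $\tau$ suppressed,
\[
\int \{ h_{1}(x) - h_{1}^{\circ}(x) \} h_{2}(x') \, d\nu \leq \sum_{u} w(u) \int \{ h_{1}(x) h_{2}(x') - R h_{1}(u) h_{2}(x') \}_{+} \, d\nu \leq mR\delta.
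\]
The same holds with the groups exchanged. Since $0 \leq h_{1} h_{2} - h_{1}^{\circ} h_{2}^{\circ} \leq (h_{1} - h_{1}^{\circ}) h_{2} + h_{1} (h_{2} - h_{2}^{\circ})$, the entry $F^{\circ}(x,x')$ is within $2mR\delta$ of the expectation of $f f'$ under the output law. That expectation is within $\beta$ of $F(x,x')$. Finally, $2m \leq n$ and $R \geq 1$.
\end{proof}

\subsection{The main result}

The lower bound holds in the \emph{biased-coordinate model}. Here the prior is uniform on $\Theta = \{ 1, \ldots, K \}$, a record is a vector $y \in \{0,1\}^{K}$, and
\[
p(y | \theta) = 2^{1-K} \frac{e^{\gamma y(\theta)}}{1 + e^{\gamma}}.
\]
All coordinates are fair coins except coordinate $\theta$, and Assumption \ref{asmp: bounded} holds. Sampling from this posterior is the exponential mechanism for selecting the largest of $K$ counts. Below, $\log (1/0) = \infty$.

\begin{thm} \label{thm: main}
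Let $N \geq 2$, $K \geq 2$, $B \geq 6$, $0 < \gamma \leq 1$ and $\beta, \delta \in [0, 1/4]$.
\begin{enumerate}
\item[(a)] Suppose that the owners can be divided into two groups with at least $2/\gamma$ records each. In the biased-coordinate model, every $(\epsilon,\delta)$-DP protocol with bias at most $\beta$ on $B$-flat data satisfies
\begin{equation} \label{eq: lower}
\epsilon \geq \gamma \left( c \min \left\{ K, \log \frac{1}{\beta + n\delta} \right\} - C \right),
\end{equation}
where $c, C > 0$ are absolute constants.
\item[(b)] In every model with $|\Theta| \leq K$ that satisfies Assumption \ref{asmp: bounded}, there is an $(\epsilon,\delta)$-DP protocol with bias at most $\beta$ on $B$-flat data and
\begin{equation} \label{eq: upper}
\epsilon \leq C_{N,B} \, \gamma \min \left\{ K, \log \frac{1}{\beta + \delta} \right\},
\end{equation}
where $C_{N,B}$ depends only on $N$ and $B$.
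\end{enumerate}
\end{thm}

\paragraph{Remarks:} If $\delta \leq n^{-2}$, then $\beta + n\delta \leq 2\sqrt{\beta+\delta}$. For fixed $N$ and $B$, the two bounds then agree up to constant factors whenever the minimum in \eqref{eq: upper} exceeds an absolute constant.

Taking $\beta = \delta = 0$ and using Proposition \ref{prop: finite}, exact sampling on all data sets with pure privacy costs $\Theta(\gamma K)$ for fixed $N$. A curator pays $2\gamma$. On flat data, any fixed positive bias also costs only $O(\gamma)$. On those data the factor $K$ is thus due to exactness alone.

Now let $\beta = \delta \leq n^{-2}$ and $K \geq \log(1/\delta)$. By Proposition \ref{prop: penalty} and \eqref{eq: gdp}, the penalty algorithm with $O(\log(1/\delta))$ iterations has $\epsilon = O(\gamma \log(1/\delta))$. By \eqref{eq: lower}, no protocol has a better order as $\delta \to 0$.

\paragraph{Proof of the main result:} We average a posterior probability over a signed measure that formally gives the two groups' inputs correlation $-1$. By \eqref{eq: duality} and Lemma \ref{lem: trace}, privacy keeps this average small. For skewed inputs, however, the signed measure gives the normalising constant a negative mean, and the average of its reciprocal becomes exponentially large. The next proposition makes this precise.

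\begin{prop} \label{prop: key}
Let $k \geq 2$ be even, $1 \leq z \leq 3$ and $\gamma > 0$. Suppose that $\Theta_{0}, \ldots, \Theta_{k}$ partition $\Theta$, with $\eta(\Theta_{i}) = \eta(\Theta_{0})/z$ for $i \geq 1$. Suppose that for each $x \in \{0,1\}^{k}$ there is a record $y_{x}$ whose likelihood is proportional to the function equal to $1$ on $\Theta_{0}$ and to $e^{\gamma x_{i}}$ on $\Theta_{i}$. Let $D(x,x')$ contain $m$ copies of $y_{x}$ in the first group, $m$ copies of $y_{x'}$ in the second, and $y_{(0,\ldots,0)}$ elsewhere. Assume
\[
r := e^{m\gamma} > 3 + 2\sqrt{2}, \qquad (5/4)^{k} (\beta + n\delta) \leq 1.
\]
Then every $(\epsilon,\delta)$-DP protocol with bias at most $\beta$ on these data sets has $m\epsilon \geq c_{r} k - C_{r}$, where $c_{r}, C_{r} > 0$ are continuous functions of $r$ alone.
\end{prop}
\begin{proof}
The posterior probability of $\Theta_{0}$ is
\begin{equation} \label{eq: laplace}
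F(x,x') = \frac{z}{z + \sum_{i=1}^{k} r^{x_{i} + x'_{i}}} = \int_{0}^{\infty} z e^{-zs} \prod_{i=1}^{k} \exp \big( -s r^{x_{i} + x'_{i}} \big) \, ds.
\end{equation}
On $\{0,1\}$ define
\[
w_{1}(0) = \frac{r}{1+r}, \quad w_{1}(1) = \frac{1}{1+r}, \quad \chi(0) = -r^{-1/2}, \quad \chi(1) = r^{1/2}.
\]
The functions $1$ and $\chi$ form an orthonormal basis of $L^{2}(w_{1})$. Take $w = w_{1}^{\otimes k}$ and $U(x,x') = \prod_{i} \{ 1 - \chi(x_{i}) \chi(x'_{i}) \}$. The operator of $U$ multiplies the basis function $\prod_{i \in S} \chi(x_{i})$ by $(-1)^{|S|}$, so it has norm one. Moreover, $w(x) w(x') U(x,x') = \prod_{i} \lambda(x_{i}, x'_{i})$, where
\[
\lambda(0,0) = \frac{r(r-1)}{(1+r)^{2}}, \qquad \lambda(0,1) = \lambda(1,0) = \frac{2r}{(1+r)^{2}}, \qquad \lambda(1,1) = -\frac{r-1}{(1+r)^{2}}.
\]
These four numbers sum to one, and their absolute values sum to $1 + 2(r-1)/(1+r)^{2} \leq 5/4$. Apply Lemma \ref{lem: trace} with $f = f' = \mathbf{1}_{\Theta_{0}}$, and then \eqref{eq: duality}:
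\begin{equation} \label{eq: I upper}
I := \sum_{x,x'} F(x,x') \prod_{i} \lambda(x_{i}, x'_{i}) \leq e^{m\epsilon} \{ 1 + (5/4)^{k} (\beta + n\delta) \} \leq 2 e^{m\epsilon}.
\end{equation}

On the other hand, \eqref{eq: laplace} gives
\[
I = \int_{0}^{\infty} z e^{-zs} \varphi(s)^{k} \, ds, \qquad \varphi(s) = \frac{r(r-1) e^{-s} + 4r e^{-rs} - (r-1) e^{-r^{2} s}}{(1+r)^{2}}.
\]
We have $\varphi(0) = 1$, $|\varphi''| \leq 5r^{4}/4$ on $[0,\infty)$, and
\[
p := \varphi'(0) = \frac{r (r^{2} - 6r + 1)}{(1+r)^{2}} > 0,
\]
since $r > 3 + 2\sqrt{2}$. Let $s_{0} = p/(2r^{4}) < 1$. For $s \in [s_{0}/2, s_{0}]$, Taylor's theorem gives $\varphi(s) \geq 1 + ps/2 \geq 1 + p s_{0}/4$. Because $k$ is even, the integrand is nonnegative everywhere. Therefore
\[
I \geq \frac{s_{0}}{2} e^{-3} (1 + p s_{0}/4)^{k}.
\]
Together with \eqref{eq: I upper}, this proves the claim with $c_{r} = \log(1 + p s_{0}/4)$ and $C_{r} = \log(4e^{3}/s_{0})$.
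\end{proof}

\begin{proof} \emph{(Theorem \ref{thm: main})}
(a) Let $L$ be the minimum in \eqref{eq: lower}. We may assume $L \geq 10$, since otherwise the claim holds for a large enough $C$. Take $m = \lceil 2/\gamma \rceil \leq 3/\gamma$. Then $r = e^{m\gamma}$ lies in $[e^{2}, e^{3}]$, a compact subset of $(3 + 2\sqrt{2}, \infty)$.

Put $b = \lceil K/L \rceil \leq 2K/L$, and let $k$ be the largest even integer with $(k+1) b \leq K$. Then $L/2 - 3 \leq k \leq L$. Choose disjoint sets $\Theta_{1}, \ldots, \Theta_{k}$ of size $b$, and let $\Theta_{0}$ be the rest, so that $z = K/b - k \in [1,3)$. Let $y_{x}$ equal $x_{i}$ on $\Theta_{i}$ and $0$ on $\Theta_{0}$.

Each $D(x,x')$ has at most $2m$ records with nonconstant likelihood, so it is $6$-flat. Also $(5/4)^{k} (\beta + n\delta) \leq e^{L} (\beta + n\delta) \leq 1$. Proposition \ref{prop: key} gives $m\epsilon \geq c'(L/2 - 3) - C'$ with absolute constants $c', C' > 0$. Since $m\epsilon \leq 3\epsilon/\gamma$, we obtain \eqref{eq: lower}.

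(b) Proposition \ref{prop: finite} gives the term $K$. For the other term, apply Proposition \ref{prop: rejection} with
\[
T = \left\lceil 2^{N} e^{B} \left( B + \log \frac{1}{\max\{\beta,\delta\}} \right) \right\rceil,
\]
using the original protocol if $\beta \geq \delta$ and the modified one otherwise.
\end{proof}

\subsubsection{On the assumption about the amount of data}

Proposition \ref{prop: key} needs the likelihood of each group to vary by a factor greater than $3 + 2\sqrt{2}$. For two owners, this is exactly where the behaviour changes.

\begin{thm} \label{thm: threshold}
Let $N = 2$ and $r > 1$. Consider models in which $\sup a_{j} \leq r \inf a_{j}$ for both owners and every data set.
\begin{enumerate}
\item[(a)] If $r < 3 + 2\sqrt{2}$, there is $\epsilon(r) < \infty$ such that every such model, with any parameter space and prior, has an exact $(\epsilon(r), 0)$-DP protocol.
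\item[(b)] If $r > 3 + 2\sqrt{2}$, there is such a model, with $\Theta = (0,1]$ and one record per owner, in which every exact $(\epsilon,\delta)$-DP protocol has $\epsilon \geq c \log(1/\delta) - C$. Here $c, C > 0$ depend only on $r$. In particular, no exact protocol is $(\epsilon,0)$-DP or $\mu$-GDP for any finite $\epsilon$ or $\mu$.
\end{enumerate}
\end{thm}
The order $\log(1/\delta)$ in (b) is attained by the rejection protocol without a limit on the rounds.

\begin{proof}
(b) Take the uniform prior and $\gamma = \log r$. A record is a pair $(K, y)$. The integer $K$ has a fixed distribution with full support on $\{2, 3, \ldots\}$, and $y$ follows the biased-coordinate model with biased coordinate $\lceil K\theta \rceil$. Records with $K = k+1$ satisfy the hypotheses of Proposition \ref{prop: key} with $m = z = 1$. Thus $\epsilon \geq c_{r} k - C_{r}$ for every even $k \geq 2$ with $2\delta (5/4)^{k} \leq 1$, which gives the stated bound. It excludes $\delta = 0$, and it contradicts \eqref{eq: gdp} as $\delta \to 0$.

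(a) We stop a rejection sampler after a fixed number of rounds and cancel its bias by perturbing the first round. Let $a$ and $b$ be the two likelihoods, each normalised to have prior mean one. They take values in $[1/r, r]$. With $\alpha = \inf a$, integrating $(r\alpha - a)(a - \alpha) \geq 0$ gives
\[
\| a - 1 \|_{L^{2}(\eta)}^{2} \leq (r\alpha - 1)(1 - \alpha) \leq \rho := \frac{(r-1)^{2}}{4r} < 1,
\]
and likewise for $b$. The posterior density with respect to $\eta$ is $ab/Z$, where $Z = 1 + t$ and $t = \langle a - 1, b - 1 \rangle$.

Run $T$ rounds of rejection sampling with bit probabilities $a(\theta)/(2r)$ and $b(\theta)/(2r)$, and output a fresh prior draw if all rounds fail. With $\kappa = 1/(4r^{2})$, the output density is $ab/Z + \Delta$, where
\[
\Delta(\theta) = (1 - \kappa Z)^{T} \left\{ 1 - \frac{a(\theta) b(\theta)}{Z} \right\}, \qquad \int \Delta \, d\eta = 0.
\]

We next write $\Delta(\theta)$ as an inner product of short vectors. Expand
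\[
(1 - \kappa - \kappa t)^{T} = \sum_{l \geq 0} u_{l} t^{l}, \qquad -\frac{(1 - \kappa - \kappa t)^{T}}{1+t} = \sum_{l \geq 0} v_{l} t^{l}.
\]
With $\zeta = 1 - \kappa + \kappa\rho < 1$, we have $\sum_{l} |u_{l}| \rho^{l} \leq \zeta^{T}$ and $\sum_{l} |v_{l}| \rho^{l} \leq \zeta^{T}/(1-\rho)$. Define
\[
A = \bigoplus_{l \geq 0} \Big( |u_{l}|^{1/2} (a-1)^{\otimes l} \; \oplus \; |v_{l}|^{1/2} a(\theta) (a-1)^{\otimes l} \Big).
\]
Define $A'$ in the same way from $b$, with the additional factors $\sgn u_{l}$ and $\sgn v_{l}$. Then $\langle A, A' \rangle = \Delta(\theta)$, and both squared norms are at most $\zeta^{T} \{ 1 + r^{2}/(1-\rho) \}$. Choose $T$, depending only on $r$, so that this is at most $\kappa^{2}/2$.

Now apply the rounding of \citet{K79} to $g = \sqrt{2} A/\kappa$ and $g' = \sqrt{2} A'/\kappa$, which have norm at most one. Expanding the sine in tensor powers as above writes $\sin(\pi \langle g, g' \rangle /4)$ as the inner product of a vector depending only on $g$ and a vector depending only on $g'$. Their squared norms are at most $\sinh(\pi/4) < 1$. Pad them to unit length in two new orthogonal directions. Let $\xi$ and $\xi'$ be the signs of their pairings, in a fixed orthonormal basis, with a public sequence of independent standard normal variables. Each owner can compute its own sign. By the arcsine formula for Gaussian signs,
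\[
\E \xi = \E \xi' = 0, \qquad \E \xi \xi' = \tfrac{1}{2} \langle g, g' \rangle = \Delta(\theta)/\kappa^{2}.
\]

In the first round only, use the bit probabilities $a(\theta)/(2r) + \kappa\xi$ and $b(\theta)/(2r) - \kappa\xi'$. Given $\theta$, that round now accepts with probability $\kappa a(\theta) b(\theta) - \Delta(\theta)$. Since $\Delta$ integrates to zero, the probability of reaching the second round is unchanged. The output density is therefore exactly $ab/Z$.

All bit probabilities lie in $[\kappa, 3/4]$, whatever the data and the public randomness, so each value of a bit has probability at least $\kappa$. Each owner sends at most $T$ bits. The protocol is thus $(T \log(1/\kappa), 0)$-DP.
\end{proof}

\subsection{Logistic regression} \label{sec: logistic}

We now drop Assumption \ref{asmp: bounded} and consider a smooth, strongly log-concave posterior. Let $\sigma(v) = 1/(1 + e^{-v})$. A record consists of a covariate $u \in \mathbb{R}^{d}$ with $\| u \|_{2} \leq 1$ and a label $o \in \{-1, 1\}$. The target is
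\begin{equation} \label{eq: logistic}
\pi_{D}(d\theta) \propto e^{-\| \theta \|_{2}^{2}/2} \prod_{i=1}^{n} \sigma( o_{i} \langle u_{i}, \theta \rangle )^{\gamma} \, d\theta, \qquad \gamma = 1/q,
\end{equation}
where $q$ is a positive integer. The ordinary posterior is the case $q = 1$. \citet{GLL} showed that two $1$-strongly log-concave densities with a $G$-Lipschitz log-ratio are at least as hard to distinguish as $\mathcal{N}(0,1)$ and $\mathcal{N}(G,1)$. A curator's exact draw is therefore $2\gamma$-GDP in every dimension.

\begin{thm} \label{thm: logistic}
There are absolute constants $m_{0}, c, C > 0$ such that the following hold for the target \eqref{eq: logistic} with two owners and $d \geq 3$.
\begin{enumerate}
\item[(a)] If each owner holds at least $m_{0}/\gamma$ records, every $(\epsilon,\delta)$-DP protocol with bias at most $\beta$ on all data sets satisfies
\[
\epsilon \geq \gamma \left( c \min \left\{ d, \log \frac{1}{\beta + n\delta} \right\} - C \right).
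\]
If also $d \geq \max \{ C, \log n \}$, every exact $\mu$-GDP protocol has $\mu \geq c \gamma \sqrt{d}$.
\item[(b)] For every $\beta \in (0,1)$, there is a $2\gamma \sqrt{\log(n/\beta)}$-GDP protocol with bias at most $\beta$ on all data sets.
\end{enumerate}
\end{thm}
Part (b) is a standard calculation for the Langevin algorithm. By \eqref{eq: gdp}, it gives $\epsilon = O(\gamma \log(1/\delta))$ when $\beta = \delta \leq n^{-2}$, which is the order in (a) if $d \geq \log(1/\delta)$. A noisy Markov chain is again optimal in this range.

\begin{proof}
(a) \emph{Step 1: a normalising constant with a complex zero.} The standard bivariate normal density with correlation $t$ is
\[
\phi_{t}(v,v') = \frac{1}{2\pi \sqrt{1 - t^{2}}} \exp \left\{ -\frac{(v+v')^{2}}{4(1+t)} - \frac{(v-v')^{2}}{4(1-t)} \right\}.
\]
It is holomorphic in $|t| < 1$. On the disc $\mathbb{D} = \{ |t| \leq 1/2 \}$ we have $\operatorname{Re} (1 \pm t)^{-1} \geq 1/2$, and hence
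\begin{equation} \label{eq: dominated}
|\phi_{t}(v,v')| \leq e^{-(v^{2} + v'^{2})/4}.
\end{equation}
Put $\psi(t,v') = \int \sigma(v) \phi_{t}(v,v') \, dv$, and let $\phi$ be the standard normal density. The ratio $\phi_{t}(v,v')/\phi(v')$ is the $\mathcal{N}(tv', 1 - t^{2})$ density at $v$, continued analytically in $t$. So, as $v' \to \infty$,
\[
\frac{\psi(z/v', v')}{\phi(v')} \to H(z) := \int \sigma(v) \phi(v - z) \, dv
\]
locally uniformly in $z \in \mathbb{C}$. The function $H$ is entire, with $|H(z)| \leq e^{|z|^{2}/2}$. If it had no zero, Hadamard's factorisation theorem would make it the exponential of a polynomial. This is impossible, because $H$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$. By Hurwitz's theorem, there is therefore an integer $J \geq 2$ such that $\psi(\cdot, \log J)$ has a zero in the interior of $\mathbb{D}$. This function is not identically zero, since it is positive for real $t$.

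The integrable log-concave function $\sigma(v)^{J} \sigma(-v)$ has its unique maximum at $\log J$. Its powers $b_{M}(v) = \{ \sigma(v)^{J} \sigma(-v) \}^{M}$, normalised to integrate to one, concentrate there as $M \to \infty$. Since $\psi$ is bounded and uniformly continuous on $\mathbb{D} \times \mathbb{R}$,
\[
\frac{\int \psi(t,v') b_{M}(v') \, dv'}{\int b_{M}(v') \, dv'} \to \psi(t, \log J) \quad \text{uniformly on } \mathbb{D}.
\]
By Hurwitz's theorem again, we can fix an integer $M$ such that, with $b = b_{M}$,
\[
Z(t) = \iint \sigma(v) b(v') \phi_{t}(v,v') \, dv \, dv'
\]
has a zero $t_{*}$ in the interior of $\mathbb{D}$. This zero is not real.

Since $\phi_{t_{*}}(0,0) \neq 0$, we can fix a continuous $f : \mathbb{R} \to [0,1]$, supported near zero, for which
\[
Y(t) = \iint f(v) f(v') \sigma(v) b(v') \phi_{t}(v,v') \, dv \, dv'
\]
satisfies $Y(t_{*}) \neq 0$. By \eqref{eq: dominated}, $|Y|$ and $|Z|$ are at most $4\pi$ on $\mathbb{D}$. None of these choices depends on $d$, $n$ or $\gamma$. Set $m_{0} = M(J+1)$, $m = m_{0} q$ and $R = e^{m\epsilon}$.

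\emph{Step 2: the constraint from privacy.} For unit vectors $x$ and $x'$, give the first owner $q$ copies of the record $(x, 1)$. Give the second owner $qMJ$ copies of $(x', 1)$ and $qM$ copies of $(x', -1)$. All other covariates are zero. The two likelihoods are then proportional to $\sigma(\langle x, \theta \rangle)$ and $b(\langle x', \theta \rangle)$. Under the prior, these two projections are standard normal with correlation $\langle x, x' \rangle$. The posterior mean of $f(\langle x, \theta \rangle) f(\langle x', \theta \rangle)$ is therefore $G(\langle x, x' \rangle)$, where $G$ is continuous on $[-1,1]$ and equals $Y/Z$ on $[-1/2, 1/2]$.

Partition the unit sphere into finitely many cells of positive measure, and choose one representative in each. Take the cells so small that replacing $x$ and $x'$ by their representatives changes $G(\langle x, x' \rangle)$ by at most $e^{-d}$. Apply Lemma \ref{lem: trace}, whose proof does not use Assumption \ref{asmp: bounded}, to the representatives, with $w$ given by the uniform measure of the cells. Extend $F^{\circ}$ to be constant on products of cells. This gives a kernel on the sphere with trace norm at most $R$, uniformly within $R(\beta + n\delta) + e^{-d}$ of $G(\langle x, x' \rangle)$.

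Averaging over simultaneous rotations of $x$ and $x'$ preserves both bounds. The averaged operator acts as a scalar on each space of spherical harmonics. By the addition theorem, its kernel is $\sum_{l} c_{l} P_{l}(\langle x, x' \rangle)$ and its trace norm is $\sum_{l} |c_{l}|$, where $P_{l}$ is the Gegenbauer polynomial with $P_{l}(1) = 1$ \citep[Chapter 2]{AH}. By continuity,
\begin{equation} \label{eq: gegenbauer}
\sum_{l} |c_{l}| \leq R, \qquad \Big| G(t) - \sum_{l} c_{l} P_{l}(t) \Big| \leq R(\beta + n\delta) + e^{-d} \quad \text{for all } t \in [-1,1].
\end{equation}

\emph{Step 3: analytic continuation.} Let $\omega$ be one coordinate of a uniform unit vector in $\mathbb{R}^{d-1}$. Laplace's formula states that $P_{l}(t) = \E (t + \ii \sqrt{1 - t^{2}} \, \omega)^{l}$ \citep[Chapter 2]{AH}. The standard bound on spherical caps gives $P(|\omega| > 2/5) \leq 2 e^{-2(d-1)/25}$ \citep{B97}. Define
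\[
Q(t) = \E \Big[ \mathbf{1}\{ |\omega| \leq 2/5 \} \sum_{l} c_{l} \big( t + \ii \sqrt{1 - t^{2}} \, \omega \big)^{l} \Big].
\]
For $t \in \mathbb{D}$ and $|\omega| \leq 2/5$, the base of the power has modulus at most $1/2 + (2/5)\sqrt{5/4} < 1$. Thus $Q$ is continuous on $\mathbb{D}$, holomorphic inside, and bounded by $R$. For real $t$ the base has modulus at most one for every $\omega$. So \eqref{eq: gegenbauer} gives
\[
|Q(t) - G(t)| \leq R \zeta \quad \text{on } [-1/2, 1/2], \qquad \zeta := \beta + n\delta + 3 e^{-2(d-1)/25}.
\]

The function $ZQ - Y$ is therefore bounded by $8\pi R$ on $\mathbb{D}$ and by $8\pi R\zeta$ on the real diameter. Its value at $t_{*}$ is $-Y(t_{*})$. Let $h_{*} > 0$ be the harmonic measure of the diameter, seen from $t_{*}$, in the half-disc containing $t_{*}$. Since $\log |ZQ - Y|$ is subharmonic,
\[
|Y(t_{*})| \leq 8\pi R \, \zeta^{h_{*}}.
\]
Hence $m_{0} \epsilon/\gamma \geq h_{*} \log(1/\zeta) - \log( 8\pi / |Y(t_{*})| )$, which is the first claim.

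For the second claim, take $\beta = 0$ and $\delta = e^{-d}/n \geq e^{-2d}$. By \eqref{eq: gdp} and the first claim, $\mu^{2}/2 + 2\mu\sqrt{d} \geq \gamma (cd - C)$. Since $\gamma \leq 1$, the claim follows after adjusting the constants.

(b) Let $T = \log(n/\beta)$ and start from the prior. For $T/h$ steps, owner $j$ publishes $g_{j} \sim \mathcal{N}(\nabla \log a_{j}(\theta), h^{-1} I)$, where $a_{j}$ is its factor in \eqref{eq: logistic}. The state then moves to $\theta + h(g_{1} + g_{2} - \theta)$. The gradient has sensitivity $2\gamma$, so the transcript is $2\gamma\sqrt{T}$-GDP for every step size $h$ with $T/h$ an integer.

This is the Euler scheme for the Langevin diffusion of $\pi_{D}$. As $h \to 0$, its final law converges in total variation to that of the diffusion, uniformly over data sets of size $n$ \citep{D17}. Choose $h$ so that the error is at most $\beta/2$.

The target is $1$-strongly log-concave, so it satisfies the logarithmic Sobolev inequality with constant one \citep{BGL}. The log-likelihood is $n\gamma$-Lipschitz, so the initial relative entropy is at most $(n\gamma)^{2}/2$. It decays at least as fast as $e^{-2T}$. By Pinsker's inequality, the diffusion has bias at most $n\gamma e^{-T}/2 \leq \beta/2$.
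\end{proof}

\section{Conclusion} \label{sec: conclusion}

The penalty algorithm lets data owners run a chain with the correct invariant distribution, and they pay in privacy for each reduction of the remaining bias. In the models studied here, every protocol must pay in this way. The cost grows linearly in $\log \{ 1/(\beta + n\delta) \}$, at least until this reaches the number of parameter values or the dimension. The privacy of a curator's exact draw therefore does not carry over to two owners.

Several questions remain. We have not determined how the optimal cost in Theorem \ref{thm: main} depends on $N$ and $B$, and we have made no attempt to optimise the constants. Theorem \ref{thm: threshold} leaves out the boundary case $r = 3 + 2\sqrt{2}$ and the case of more than two owners. For logistic regression, we have not shown that an exact protocol attains $\mu = O(\gamma\sqrt{d})$.

\appendix
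\section{Appendix}

The protocol removes Laplace noise by deconvolution, a known way to obtain unbiased estimates \citep{CDDFF}. Here the estimate must also be a probability vector.

\begin{proof} (Proposition \ref{prop: finite})
Start a planar Brownian motion at $0$, and let $\xi + \ii s\pi/4$ be its exit point from the strip $|\operatorname{Im} z| < \pi/4$. By reflection symmetry, $s$ is a uniform sign independent of $\xi$. If $g$ is bounded and continuous on the closed strip and holomorphic inside, optional stopping gives
\begin{equation} \label{eq: mean value}
\E \, g(u + \xi + \ii s\pi/4) = g(u), \qquad u \in \mathbb{R}.
\end{equation}
Taking $g(z) = e^{\ii \omega z}$ for real $\omega$ shows that
\[
\E e^{\ii \omega \xi} = \frac{1}{\cosh(\pi\omega/4)} = \prod_{j \geq 1} \left\{ 1 + \frac{\omega^{2}}{(4j-2)^{2}} \right\}^{-1}.
\]
Thus $\xi$ has the law of a sum of independent Laplace variables with rates $4j - 2$, for $j \geq 1$.

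Let $S_{j}(\theta)$ be the sum, over the records $y$ of owner $j$, of $\log p(y|\theta) - \min_{\theta'} \log p(y|\theta') \in [0,\gamma]$. The vector $S_{j}$ has $\ell_{1}$ sensitivity at most $K\gamma$. Owner $j$ publishes it with independent Laplace noise of rate $4j - 2$ in each coordinate. This is $((4N-2) K\gamma, 0)$-DP, and the data are not used again.

Sum the published vectors. Using public randomness, add to each coordinate the remaining Laplace variables, with $j > N$, and $\ii\pi/4$ times an independent uniform sign. The result $\hat{S}$ equals $S = \sum_{j} S_{j}$ plus an independent copy of $\xi + \ii s\pi/4$ in each coordinate. On the product of the closed strips, define
\[
g_{\theta}(z) = \frac{\eta(\theta) e^{z(\theta)}}{\sum_{\theta'} \eta(\theta') e^{z(\theta')}}.
\]
Every nonzero term has argument in $[-\pi/4, \pi/4]$. Hence the denominator is nonzero, $|g_{\theta}| \leq \sqrt{2}$, and $\operatorname{Re} g_{\theta} \geq 0$. Since $\sum_{\theta} g_{\theta} = 1$, the protocol can output $\theta$ with probability $\operatorname{Re} g_{\theta}(\hat{S})$. Applying \eqref{eq: mean value} to one coordinate at a time gives $\E \, g_{\theta}(\hat{S}) = g_{\theta}(S) = \pi_{D}(\theta)$, so the protocol is exact.
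\end{proof}

\end{document}
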